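# Nearly Optimal Approximation for Submodular Welfare with a Matroid Constraint on the Players

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We are given $m$ items, $n$ players with monotone submodular utilities, and a matroid on the players. We must select an independent set of players and divide the items among them so as to maximize the total utility. The utilities are accessible only by value queries. This problem contains Submodular Welfare, Separable Assignment with explicitly listed feasible sets, and welfare maximization when each utility is the maximum of a given list of submodular functions. The continuous greedy algorithm achieves $1-1/e$ in the first two cases. Composing known tools for the general problem pays this factor twice and gives about $0.4$.

We give a randomized polynomial-time $3/5$-approximation. We also prove that, unless $NP=RP$, no polynomial-time algorithm achieves $0.6154$, even for a partition matroid. Under this assumption, therefore, the two $(1-1/e)$-approximations do not extend to their common generalization. The algorithm rests on a reduction from allocating many items with value queries to sharing one divisible item.

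The same reduction settles an online problem. Suppose that players arrive in a known order, with monotone submodular utilities drawn independently from explicitly listed distributions. The optimal fraction of the expected offline welfare attainable with polynomially many value queries is $1-\Omega=0.4328\ldots$, up to an arbitrarily small $\epsilon$, where $\Omega=e^{-\Omega}$.

**Keywords:** submodular functions, welfare maximization, matroids, prophet inequalities

## 1. INTRODUCTION

For a set function $f$, write $f_S(j)=f(S+j)-f(S)$. The function is *monotone* if these marginal values are nonnegative, and *submodular* if they do not increase as $S$ grows. Throughout, $f(\emptyset)=0$, and $f$ is given by a *value oracle*, which returns $f(S)$ for a queried set $S$. Guarantees for randomized algorithms hold in expectation.

### 1.1 Welfare and separable assignment

Vondrák's continuous greedy algorithm [23, 4] gives a $(1-1/e)$-approximation for two allocation problems.

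- **Submodular Welfare.** The utilities are monotone submodular, and a player may receive any set. The factor is optimal for polynomially many value queries [18].
- **Separable Assignment.** The utilities are linear, and each player, or *bin*, has a down-closed family of feasible sets over which linear functions can be optimized. The factor was first obtained by Fleischer et al. [15].

The two applications use different matroids. In the first, each item chooses a player, and the difficulty is that value queries do not reveal which items a player needs. In the second, each bin chooses a set, and the difficulty is that the chosen sets overlap. We ask what happens when both difficulties are present.

**The Submodular Separable Assignment Problem.** Each bin $i$ has a monotone submodular utility $w_i$ and an explicit list of sets. Give the bins disjoint sets $S_i$, each contained in a set on that bin's list, so as to maximize $\sum_i w_i(S_i)$.

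More generally, the utility of a bin may be $\max_c w_{i,c}(S)$, with a value oracle for each monotone submodular $w_{i,c}$. Such utilities are fractionally subadditive, so demand queries yield $1-1/e$ [7, 10]. With value queries, one can solve the configuration LP within $1-1/e$ using the algorithm of Sviridenko, Vondrák and Ward [22], and then round as in [7, 10]. This gives $(1-1/e)^2\approx 0.4$. We know of no better published ratio. Other constrained forms of submodular welfare are studied in [21, 17].

### 1.2 A matroid constraint on the players

Make every pair $(i,c)$ a separate player, and allow one such player per bin. This is the partition matroid case of the following problem.

**Submodular Welfare with a matroid on the players.** Given monotone submodular functions $w_1,\dots,w_n:2^{[m]}\to\mathbb R_+$ and a matroid $\mathcal M$ on $[n]$ (by a membership oracle), find an independent set $I$ and disjoint sets $S_i$, $i\in I$, maximizing $\sum_{i\in I}w_i(S_i)$.

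The free matroid gives Submodular Welfare. A uniform matroid asks us to open $k$ facilities with submodular profits and assign clients to them. The matroid algorithm of [23] does not apply, since the value of a set of players is itself the optimum of an intractable welfare problem.

### 1.3 Our results

Our main result is a randomized polynomial-time **$3/5$-approximation** for this problem, for every matroid, using value queries only (Theorem 5.1).

We complement it with a hardness result (Theorem 6.1). Unless $NP=RP$, no polynomial-time value oracle algorithm improves by a constant on

$$\rho_1=1-e^{-2}\Big(1+\sum_{k\ge1}\frac{2^{k-1}}{k\cdot k!}\Big)=0.61538\ldots\;<\;1-1/e .$$

This holds already for Submodular Separable Assignment with equal utilities. So the two difficulties together cost more than either one alone, but much less than their product. We do not close the gap between $0.6$ and $\rho_1$. Our algorithm also needs explicit lists, so it does not cover implicit families such as knapsack constraints.

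In the online setting we obtain the exact threshold (Theorem 7.1). Here the players arrive in a known order, with independent utilities drawn from explicitly listed distributions. Feldman, Gravin and Lucier [12] showed that $1/2$ of the expected optimum is attainable when computation is unrestricted. Combining this factor with the offline approximation gives $\frac12(1-1/e)\approx0.316$. We show that the threshold for polynomially many value queries is $1-\Omega\approx0.433$.

*Remark.* Several earlier ideas enter our proofs.

- Our continuous process follows the measured continuous greedy algorithm [13]. Buchbinder and Feldman [3] delay some of its coordinates for a different purpose.
- Bounding a submodular objective by a linear function and then running an online linear algorithm appears in [16, 25, 19], and is related to non-oblivious local search [14].
- Our single-item problem is a nonlinear relative of contention resolution [11, 6].
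- The hardness proofs use Feige's covering reduction [9], in its form for concave coverage [2], and symmetry arguments [18, 24, 8].

The new ingredient is to let the outcome of contention determine the time at which each item enters the continuous process. The losses due to optimization and to rounding then combine into one number per item. Only the expectation of this number matters, however the items are correlated.

Section 3 describes the process, and Section 4 treats the resulting single-item problem. Section 5 gives the algorithm, Section 6 the hardness result, and Section 7 the online result.

## 2. PRELIMINARIES

**The multilinear extension.** For $x\in[0,1]^m$, let $R$ contain each $j$ independently with probability $x_j$, and put $F(x)=\mathbf E[f(R)]$. Then $(1-x_j)\,\partial F/\partial x_j=\mathbf E[f_R(j)]$. For monotone submodular $f$ and any set $O$,

$$f(O)\le F(x)+\sum_{j\in O}\mathbf E[f_R(j)].\tag{1}$$

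**Contributions.** Order a set $O$ arbitrarily, and let $a_j\ge0$ be the marginal value of $j\in O$ with respect to its predecessors. We call these numbers the *contributions* in $O$. They sum to $f(O)$, and submodularity gives $\sum_{j\in T}a_j\le f(T)$ for all $T\subseteq O$.

**Rounding in the matroid polytope.** Let $P(\mathcal M)$ be the convex hull of the independent sets.

**LEMMA 2.1 ([5]).** *Given $z\in P(\mathcal M)$, one can sample in polynomial time an independent set $I$ such that $\mathbf E[f(I)]\ge F(z)$ for every monotone submodular $f$. The procedure does not query $f$.*

**Online gradient steps.**

**LEMMA 2.2 ([26]).** *Let $K$ be compact and convex with diameter at most $D$, and let $v_1,\dots,v_N$ be any vectors of norm at most $G$. Let $x_1\in K$, and let $x_{k+1}$ be the Euclidean projection of $x_k+\frac{D}{G\sqrt N}v_k$ onto $K$. Then for every $x\in K$,*
$$\frac1N\sum_{k=1}^N v_k\cdot(x-x_k)\le \frac{DG}{\sqrt N}.$$

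We describe projections and other numerical steps as exact. Polynomially many bits of precision make their errors negligible.

## 3. A CONTINUOUS PROCESS WITH STAGGERED STARTS

Consider one player with a monotone submodular utility $f$. For each item $j$, the player has a *bid* $\ell_j\in(0,1]$, which we think of as a guess for the probability that $j$ lies in the player's optimal bundle. After contention with the others, the player obtains a *share* $q_j\in[0,1]$, which may be smaller or larger than the bid. Define the *score* of share $q$ at bid $\ell$ by

$$\varphi_\ell(q)=1-(1-q)^{1/\ell}.$$

This is increasing and concave in $q$, and $\varphi_\ell(q)\ge q$.

**The process.** We join $0$ to the vector $q$ by a path $x(t)$, $0<t\le1$. Item $j$ starts at time $t_j=1-\varphi_{\ell_j}(q_j)$, and

$$x_j(t)=\begin{cases}0,&t\le t_j,\\ 1-(t_j/t)^{\ell_j},&t>t_j.\end{cases}$$

Thus $x(1)=q$. Choose $t$ uniformly from $(0,1]$, and sample $R$ according to $x(t)$. We call

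$$\hat c=f(R),\qquad \hat g_j=\mathbf 1[t>t_j]\,f_R(j)$$

a *sample for* $(f,\ell,q)$. It takes $m+1$ value queries, and all its entries lie in $[0,f([m])]$.

**LEMMA 3.1.** *Let $c=\mathbf E[\hat c]$ and $g=\mathbf E[\hat g]$. For every set $O$ with contributions $a_j$,*

$$c+\sum_j\ell_jg_j=F(q),\qquad c+\sum_{j\in O}g_j\ \ge\ \sum_{j\in O}a_j\,\varphi_{\ell_j}(q_j).$$

PROOF. For $t>t_j$ we have $t\,x_j'(t)=\ell_j(1-x_j(t))$. Write $R(t)$ for a set sampled according to $x(t)$. Except at finitely many times,

$$\frac{d}{dt}\big[tF(x(t))\big]=F(x(t))+\sum_{j:\,t_j<t}\ell_j\,\mathbf E[f_{R(t)}(j)].$$

Integrating over $(0,1]$ proves the identity.

Next, apply (1) to $O_t=\{j\in O:t_j<t\}$:

$$F(x(t))+\sum_{j\in O_t}\mathbf E[f_{R(t)}(j)]\ \ge\ f(O_t)\ \ge\ \sum_{j\in O_t}a_j .$$

Integrating again gives the inequality, because $j\in O$ belongs to $O_t$ for a time $1-t_j=\varphi_{\ell_j}(q_j)$. □

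Both statements survive averaging over a random $q$, with any correlations among its coordinates. Suppose that every item has expected score at least $\rho$. We then obtain an affine function which equals the player's expected utility at $\ell$, and is at least $\rho f(O)$ at every vertex $\mathbf 1_O$. So either the current bids are good, or we learn a direction in which to move them. It remains to secure a large expected score, and this can be done one item at a time.

## 4. SHARING A SINGLE ITEM

Suppose that player $i$ is selected with probability $z_i$ and bids $\ell_i$ for an item, where $\sum_iz_i\ell_i\le1$. Three examples show what to expect.

- If all $z_i=1$, the shares $q_i=\ell_i$ give scores at least $1-1/e$. This is Submodular Welfare.
- If all $\ell_i=1$, the score is the share itself, and fair contention resolution [11] gives $1-1/e$. This is Separable Assignment.
- If all $\ell_i=1/2$ and the $z_i$ are tiny and sum to $2$, the number of bidders is close to Poisson with mean $2$. Equal division is best, and the expected score tends to $\rho_1$.

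We show that no combination of bids is much worse than the last example.

**LEMMA 4.1.** *Let $z\in P(\mathcal M)$ and $\ell\in(0,1]^n$ satisfy $\sum_iz_i\ell_i\le1$, and sample $I$ by Lemma 2.1. For all weights $u_i\ge0$,*

$$\mathbf E\Big[\max\Big\{\sum_{i\in I}u_i\varphi_{\ell_i}(q_i):\ q\ge0,\ \sum_{i\in I}q_i\le1\Big\}\Big]\ \ge\ 0.6001\sum_iz_iu_i .$$

PROOF. *Step 1: passing to Poisson arrivals.* Let $W(A)$ denote the maximum above for a multiset $A$ of players, where every copy receives its own share. Let $d_i(p)$ be the length of the interval $\{q\in[0,1]:u_i\varphi'_{\ell_i}(q)>p\}$. Allocating the item in order of decreasing marginal value shows that

$$W(A)=\int_0^\infty\min\Big\{1,\sum_{i\in A}d_i(p)\Big\}\,dp .$$

Hence $W$ is monotone and submodular. By Lemma 2.1, it suffices to consider players selected independently with probabilities $z_i$.

With the other players fixed, $k$ copies of $i$ add at most $k$ times as much as one copy. So replacing the indicator of $i$ by a Poisson number of copies with mean $z_i$ cannot increase $\mathbf E[W]$. We do this for every player.

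*Step 2: a proportional rule.* Put $\mu=\sum_iz_i\ell_i^2\in[0,1]$ and $\alpha=0.4805$. Choose $\eta$ and $\gamma$ from a row of the following table whose interval contains $\mu$. The last two columns are used in Step 4.

| $[\mu_-,\mu_+]$ | $\eta$ | $\gamma$ | $H(1,\mu_-)\le$ | $H(0,\mu_+)\le$ |
|---|---|---|---|---|
| $[0,\,0.28]$ | 0.42 | 0.28 | 0.0286 | 0.0295 |
| $[0.28,\,0.5]$ | 0.35 | 0.362 | 0.0287 | 0.0297 |
| $[0.5,\,1]$ | 0.295 | 0.468 | 0.0299 | 0.0279 |

Give each copy of $i$ the size $\sigma_i=\ell_i/(1-\eta\ell_i)$, and divide the item in proportion to size. Let $Z$ be the total size of the copies present. A Poisson variable $\nu$ with mean $z$ satisfies $\mathbf E[\nu h(\nu)]=z\,\mathbf E[h(\nu+1)]$ for every bounded $h$. Therefore

$$\mathbf E[W]\ge\sum_iz_iu_i\,\mathbf E\Big[\varphi_{\ell_i}\Big(\frac{\sigma_i}{\sigma_i+Z}\Big)\Big].$$

Fix $i$, drop the index, and put $U=\varphi_\ell(\sigma/(\sigma+Z))$. We must show that $\mathbf E[U]\ge0.6001$.

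We claim that for positive $\xi,\zeta$ with $\xi+\zeta=1$,

$$(\xi^{-\ell}-1)(\zeta^{-\ell}-1)\le(2^\ell-1)^2.\tag{2}$$

The derivative of the left side with respect to $\xi$ has the sign of $(\xi-\xi^{1+\ell})-(\zeta-\zeta^{1+\ell})$. This expression is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. By symmetry the maximum is at $\xi=1/2$, which proves (2).

For $Z>0$, take $\zeta=U$, so that $\xi^{-\ell}-1=\sigma/Z$. Then (2) becomes

$$U\ge(1+\ell AZ)^{-1/\ell},\qquad A=\Big(\frac{2^\ell-1}{\ell}\Big)^2(1-\eta\ell).$$

This also holds when $Z=0$.

The power series of $((2^\ell-1)/(\ell\ln2))^2$ has positive coefficients. It begins with $1+\ell\ln2+\frac7{12}\ell^2\ln^22$ and equals $1/\ln^22$ at $\ell=1$. On $[0,1]$ it is therefore at most $1+0.6932\ell+0.2803\ell^2+0.108\ell^3$. Multiplying by $1-\eta\ell$ gives $1+\ell\,\pi(\ell)$, where

$$\pi(\ell)=(0.6932-\eta)+(0.2803-0.6932\eta)\ell+(0.108-0.2803\eta)\ell^2-0.108\eta\ell^3 .$$

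In the three rows, this cubic attains its maximum on $[0,1]$ at $0$, at $0.670\ldots$, and at $1$, respectively. The maxima are at most $0.2732$, $0.3616$ and $0.4675$. Since $\ln^22<\alpha$, we conclude that $A\le\alpha(1+\gamma\ell)$.

*Step 3: the Laplace transform.* Let $X$ and $X'$ be Gamma variables of shape $1/\ell$, independent of $Z$, with means $\alpha(1+\gamma\ell)$ and $\alpha$. By Step 2,

$$\mathbf E[U]\ge\mathbf E[e^{-XZ}]=\mathbf E[e^{-\Lambda(X)}],\qquad\Lambda(x)=\sum_kz_k(1-e^{-x\sigma_k}).$$

Change measure from $X$ to $X'$ and apply Jensen's inequality:

$$-\ln\mathbf E[U]\le\mathbf E[\Lambda(X')]+\frac1\ell\Big(\ln(1+\gamma\ell)-\frac{\gamma\ell}{1+\gamma\ell}\Big).\tag{3}$$

The last term is the relative entropy of $X'$ with respect to $X$. We bound the two terms using, for $x\ge0$,

$$1-(1+\ell x)^{-1/\ell}\le\frac{x}{1+(1+\ell)x/2},\qquad \ln(1+x)-\frac{x}{1+x}\le\frac{3x^2}{6+8x}.$$

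The first inequality is trivial if $(1-\ell)x\ge2$. Otherwise it says that
$$\frac1\ell\ln(1+\ell x)\le\ln\frac{1+(1+\ell)x/2}{1-(1-\ell)x/2}.$$
Both sides vanish at $0$, and their derivatives are $1/(1+\ell x)$ and $1/(1+\ell x-(1-\ell^2)x^2/4)$. For the second inequality, comparing derivatives leaves $(1+4x/3)^2\le(1+x)^2(1+2x/3)$, which holds coefficient by coefficient.

Put $b=(1+\ell)\alpha/2-\eta>-1$. Then

$$\mathbf E[\Lambda(X')]=\sum_kz_k\big(1-(1+\ell\alpha\sigma_k)^{-1/\ell}\big)\le\sum_k\frac{\alpha z_k\ell_k}{1+b\ell_k}\le\alpha+\alpha\mu\Big(\frac1{1+b}-1\Big).$$

The last step bounds the convex function $1/(1+b\ell_k)$ by its chord over $[0,1]$, and uses $\sum_k z_k\ell_k\le1$. So (3) gives $-\ln\mathbf E[U]\le\alpha+H(\ell,\mu)$, where

$$H(\ell,\mu)=\frac{3\gamma^2\ell}{6+8\gamma\ell}+\alpha\mu\Big(\frac{1}{1-\eta+(1+\ell)\alpha/2}-1\Big).$$

*Step 4: six evaluations.* The function $H$ is affine in $\mu$, so we only need to consider $\mu_-$ and $\mu_+$. Moreover,

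$$\frac{\partial H}{\partial\ell}=\frac{18\gamma^2}{(6+8\gamma\ell)^2}-\frac{\alpha^2\mu/2}{(1-\eta+(1+\ell)\alpha/2)^2}.$$

Comparing the square roots of the two terms shows that this derivative has the sign of an affine function of $\ell$. In every row, it is positive at both $\ell=0$ and $\ell=1$ when $\mu=\mu_-$, and negative at both when $\mu=\mu_+$. Hence $H\le\max\{H(1,\mu_-),H(0,\mu_+)\}$, which is below $0.03$ by the table. Thus $\mathbf E[U]\ge e^{-0.5105}>0.6001$. □

## 5. WELFARE SUBJECT TO A MATROID CONSTRAINT

Delete the loops of $\mathcal M$. Unless all utilities vanish, scale them so that $\max_iw_i([m])=1$. Then $OPT\ge1$. Define

$$K=\Big\{(z,y):\ z\in P(\mathcal M),\quad 0\le y_{ij}\le z_i,\quad \sum_iy_{ij}\le1\ \text{ for all } j\Big\}.$$

Here $z_i$ represents selecting player $i$, and $y_{ij}$ represents giving item $j$ to $i$. The point $x^\circ$ with all coordinates $1/n$ lies in $K$. We work in $K_\delta=(1-\delta)K+\delta x^\circ$, where $\delta=10^{-5}$, so that all coordinates are at least $\delta/n$. This polytope has a polynomial-time separation oracle, so we can project onto it.

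Lemma 4.1 controls a weighted average of the scores. To control each score, we also keep a probability vector $p_j=(p_{ij})_{i\in[n]}$ for each item, and move its weight toward the players who have been served poorly.

**The Algorithm.** Let $d=n(m+1)$, $N=\lceil(nd/\delta^2)^2\rceil$ and $h=\delta/(n\sqrt N)$. Start with $x=(z,y)=x^\circ$ and uniform vectors $p_j$. Repeat the following steps $N$ times, and return the best allocation produced.

1. Set $\ell_{ij}=y_{ij}/z_i$. Sample $I$ from $z$ by Lemma 2.1.
2. For each item $j$, find shares $q_{ij}\ge0$, $i\in I$, with $\sum_iq_{ij}\le1$, that maximize the concave function $\sum_{i\in I}(p_{ij}/z_i)\,\varphi_{\ell_{ij}}(q_{ij})$.
3. Produce an allocation by giving each item $j$, independently, to player $i\in I$ with probability $q_{ij}$.
4. For each $i\in I$, draw a sample $(\hat c_i,\hat g_i)$ for $(w_i,\ell_i,q_i)$. Let $v$ have entry $\hat c_i/z_i$ in coordinate $z_i$ and entry $\hat g_{ij}/z_i$ in coordinate $y_{ij}$. Let $s_{ij}=\varphi_{\ell_{ij}}(q_{ij})/z_i$. For $i\notin I$, all these entries are zero.
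5. Replace $x$ by the projection of $x+hv$ onto $K_\delta$. Replace each $p_j$ by the projection of $p_j-hs_j$ onto the probability simplex.

**THEOREM 5.1.** *For monotone submodular utilities given by value oracles, and any matroid on the players, the algorithm runs in polynomial time and has expected welfare at least $\frac35\,OPT$.*

PROOF. Let $\rho=0.6001$. Write $\overline{\mathbf E}$ for the expectation of the average over the $N$ rounds. Fix an optimal solution $(I^*,(O_i)_{i\in I^*})$, with incidence vector $x^*\in K$. Let $a_{ij}$ be the contributions in $O_i$ with respect to $w_i$. They sum to $OPT$.

All entries of $v$ and $s_j$ lie in $[0,n/\delta]$. Lemma 2.2 therefore applies to every update in Step 5, with $D=\sqrt d$ and $G=n\sqrt d/\delta$, and its error term is at most $\delta$.

Condition on the earlier rounds. Since $\sum_iz_i\ell_{ij}\le1$, Lemma 4.1 with $u_i=p_{ij}/z_i$ gives $\mathbf E[p_j\cdot s_j]\ge\rho$. Apply Lemma 2.2 to the vectors $-s_j$, comparing with a vertex of the simplex. We get

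$$\overline{\mathbf E}[s_{ij}]\ge\rho-\delta\qquad\text{for all } i,j.$$

Now condition also on $I$, which determines the shares. The identity in Lemma 3.1 gives

$$\mathbf E[v\cdot x]=\sum_{i\in I}\Big(c_i+\sum_j\ell_{ij}g_{ij}\Big)=\sum_{i\in I}F_i(q_i),$$

where $F_i$ is the multilinear extension of $w_i$. This is the expected welfare of Step 3. The inequality in the same lemma gives

$$\mathbf E[v\cdot x^*]=\sum_{i\in I\cap I^*}\frac1{z_i}\Big(c_i+\sum_{j\in O_i}g_{ij}\Big)\ge\sum_{i\in I^*}\sum_{j\in O_i}a_{ij}s_{ij}.$$

Hence $\overline{\mathbf E}[v\cdot x^*]\ge(\rho-\delta)OPT$.

Finally, apply Lemma 2.2 with the point $(1-\delta)x^*+\delta x^\circ\in K_\delta$. As $v\ge0$, the average expected welfare is

$$\overline{\mathbf E}[v\cdot x]\ge(1-\delta)(\rho-\delta)OPT-\delta\ge(\rho-3\delta)OPT>\tfrac35\,OPT.\qquad\square$$

*Remark.* The proportional rule and the table occur only in the analysis. Any improvement of the constant in Lemma 4.1 improves the guarantee of the same algorithm.

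## 6. HARDNESS BELOW $1-1/e$

We turn the third example of Section 4 into a hard instance. The items are grouped into blocks, and the optimum sends two bins to each block. Computational hardness forces the number of bins at a block to be nearly Poisson, and the oracle hides the right way to split a block in two.

**THEOREM 6.1.** *Fix $\epsilon>0$. Unless $NP=RP$, no randomized polynomial-time value oracle algorithm gives a $(\rho_1+\epsilon)$-approximation for Submodular Separable Assignment, even when all bins have the same utility function.*

We use Label Cover [1, 20] in the following form. For each $\delta>0$ there are constant-size alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a simple bipartite graph $(U,V,E)$ in which all vertices of $V$ have the same degree, with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. An edge is satisfied if its map sends the label of $u$ to the label of $v$. One must distinguish YES instances, where some labeling satisfies all edges, from NO instances, where no labeling satisfies more than a $\delta$ fraction.

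PROOF. Assume that $\rho_1+\epsilon\le1$. Let $\chi(0)=0$ and $\chi(\nu)=2-1/\nu$ for $\nu\ge1$. Then $\mathbf E[\chi(\mathrm{Poisson}(2))]=2\rho_1$. Choose $k\ge2$ with $\mathbf E[\chi(\mathrm{Bin}(k,2/k))]\le2\rho_1+\epsilon/4$, and let $\delta=\epsilon/(8k^2)$. We may assume that the degree in $V$ is at least $k$. Otherwise a $1/k$ fraction of the edges can be satisfied, and the answer is YES.

*Blocks and bins.* Create a block for every choice of

- a vertex $v\in V$,
- a tuple $(u_1,\dots,u_k)$ of distinct neighbors of $v$, and
- a map $\omega$ from $\Sigma'$ to the two-element subsets of $[k]$.

The number $L$ of blocks is polynomial. Each block consists of $2L$ items. The bins are the vertices of $U$. The list of bin $u$ has one set for each label $a\in\Sigma$. This set is the union of the blocks for which, for some $t$, we have $u=u_t$ and $t\in\omega(\pi_{uv}(a))$.

*Two utility functions.* Both are sums over the blocks. Split each block uniformly at random into two halves. Let $x$ and $y$ be the fractions of these halves contained in $S$. The block contributes

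$$(x+y)-\tfrac14(x+y)^2\quad\text{to } w^0(S),\qquad (x+y)-\tfrac14(x+y)^2+\tfrac14\big((|x-y|-\delta)^+\big)^2\quad\text{to } w^1(S).$$

Both expressions are continuously differentiable and piecewise quadratic. Their second partial derivatives are nonpositive, and their first partial derivatives are at least $1-\max\{x,y\}\ge0$. So $w^0$ and $w^1$ are monotone submodular. The function $w^0$ does not depend on the splits.

For a fixed $S$, Hoeffding's inequality for sampling without replacement gives $\Pr[w^1(S)\ne w^0(S)]\le2Le^{-\delta^2L/2}$. Fix the random bits of a polynomial-time algorithm, and take a union bound over the sets that it queries or outputs on $w^0$. With probability $1-o(1)$, it has the same execution and the same welfare on $w^1$.

*YES instances.* Let each bin use its label in a satisfying labeling. Every block is then available to exactly two bins. Giving one half to each yields welfare at least $(2-\delta)L$ under $w^1$. A $(\rho_1+\epsilon)$-approximation therefore has expected welfare at least $(2\rho_1+2\epsilon-\delta)L$ on $w^1$. Welfare never exceeds $kL$, so for large $L$ its expected welfare on $w^0$ is at least $(2\rho_1+\epsilon)L$.

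*NO instances.* A feasible allocation determines a label for each bin. Under $w^0$, a fraction $q$ of a block is worth $2q-q^2$. By concavity, a block available to $\nu$ bins yields at most $\chi(\nu)$ in total.

Two distinct random neighbors of a random $v\in V$ project to the same label with probability at most $\delta$. Otherwise, giving each $v$ its most frequent projected label would satisfy more than a $\delta$ fraction of the edges. So in all but a $k^2\delta$ fraction of the tuples, the $k$ projected labels are distinct. For such a tuple and a uniformly random $\omega$, the number $\nu$ has distribution $\mathrm{Bin}(k,2/k)$. Every allocation thus has welfare at most $(2\rho_1+\epsilon/2)L$ under $w^0$.

Run the algorithm on the explicit function $w^0$, and accept if its welfare exceeds this bound. We never accept a NO instance. Since welfare under $w^0$ is at most $2L$, we accept a YES instance with probability at least $\epsilon/4$. Hence $NP=RP$. □

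## 7. ANOTHER APPLICATION: ONLINE ARRIVALS

Lemma 3.1 does not depend on where the randomness in the shares comes from. We now let it come from the input.

**The online problem.** Players $1,\dots,n$ arrive in a known order. Each has an explicit list of *types*. A type $\tau$ has a probability $z_\tau$ and a monotone submodular utility $w_\tau$, whose value oracle is available in advance. The players' types are independent. When a player arrives, its type is revealed, and it irrevocably receives some of the remaining items. Let $OPT$ be the expected optimal offline welfare.

In this section, $\rho=1-\Omega$, where $\Omega=0.56714\ldots$ solves $\Omega=e^{-\Omega}$.

**THEOREM 7.1.** *Fix $\epsilon>0$. For the online problem, a randomized polynomial-time algorithm obtains $(\rho-\epsilon)OPT$. Obtaining $(\rho+\epsilon)OPT$ requires a number of value queries exponential in $m$.*

We again begin with one item.

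**LEMMA 7.2.** *Let the bids $\ell_\tau\in(0,1]$ satisfy $\sum_\tau z_\tau\ell_\tau\le1$, the sum being over the types of all players. One can efficiently compute $\beta_\tau\in[0,1]$ with the following property. If each arriving type $\tau$ takes a $\beta_\tau$ fraction of what remains of the item, then every type has expected score at least $\rho$.*

PROOF. Consider the moment before a player arrives. Let $Y$ be the remaining share, and let $t$ be the sum of $z_\tau\ell_\tau$ over the types of the earlier players. Put $y=\mathbf E[Y]$, $\omega=\mathbf E[Y^2]/y^2\ge1$ and $u=\rho\omega$. We maintain

$$y\ge1-\Omega t+0.3(1-t)(\omega-1),\qquad(1-u)^2\ge\Omega^2-\frac{\rho^2t}{2(1-\Omega t)}.\tag{4}$$

Both conditions hold initially. They imply $y\ge\rho$. Since $Y^2\le Y$, we have $y\omega\le1$, and so $u\le1$. Also $(1-u)^2\ge\Omega^2-\rho/2>0.105$, whence $\omega<1.6$. The function $\kappa(\omega)=-\ln(1-\rho\omega)/\omega$ is convex, with $\kappa(1)=\Omega$ and $\kappa(1.6)<0.74$. Thus

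$$\kappa(\omega)\le\Omega+0.3(\omega-1).\tag{5}$$

*Choosing $\beta$.* Consider a type with bid $\ell=1/r$. If $r\ge2$, let $\psi=\varphi_\ell$. If $r<2$, let $\psi(q)=1-(1-q)(1-(r-1)q)$. In both cases $\psi$ is increasing on $[0,1]$, $\psi\le\varphi_\ell$, and $\psi(q)/q$ is convex.

Let $\beta$ be the largest number in $[0,1]$ for which $a=\beta y\omega$ satisfies $\psi(a)\le u$. If $\beta=1$, the expected score is at least $y\ge\rho$. Otherwise $\psi(a)=u$. Under the distribution weighted by $Y/y$, the mean of $\beta Y$ is $a$. Jensen's inequality then gives

$$\mathbf E[\psi(\beta Y)]\ge\beta y\,\frac{\psi(a)}{a}=\frac u\omega=\rho .$$

*Maintaining (4).* We use two consequences of $\psi(a)\le u$:

$$ra+0.4\,ra^2\le-\ln(1-u),\qquad ra^2\le\frac{u}{4(1-u)}.\tag{6}$$

The first follows from $-\ln(1-x)\ge x+x^2/2$, together with $1+(r-1)^2\ge0.8r$ when $r<2$. For the second, note that $1-u\le1-\psi(a)\le(1-a)/(1+(r-1)a)$. This rearranges to $(1-u)ra\le u(1-a)$, and $a(1-a)\le1/4$.

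From here on, expectations are over the type of the arriving player, and primes denote values after its arrival. Let $\Delta=t'-t=\mathbf E[\ell]$. By (4), (5) and (6),

$$y'=y-\frac{\mathbf E[a]}\omega\ \ge\ y-\Delta\kappa(\omega)+\frac{0.4\,\mathbf E[a^2]}{\omega}\ \ge\ 1-\Omega t'+0.3(1-t')(\omega-1)+\frac{0.4\,\mathbf E[a^2]}{\omega}.\tag{7}$$

In particular, $y'\ge1-\Omega t'$. Since $\beta\in[0,1]$, we have $\mathrm{Var}[\beta]\le\mathbf E[\beta^2](1-\mathbf E[\beta])$, and so

$$0\le\omega'-\omega=\frac{\omega\,\mathrm{Var}[\beta]}{(1-\mathbf E[\beta])^2}\le\frac{\mathbf E[a^2]}{\omega yy'}.\tag{8}$$

Moreover,
$$yy'\ge(\rho+\Omega(1-t'))^2\ge4\rho\Omega(1-t')\ge0.75(1-t').$$
The last term of (7) is therefore at least $0.3(1-t')(\omega'-\omega)$. This restores the first condition in (4).

For the second condition, (6) and (8) give

$$(1-u')^2\ge(1-u)^2-2(1-u)\rho(\omega'-\omega)\ge(1-u)^2-\frac{\rho^2\Delta}{2(1-\Omega t)(1-\Omega t')}.$$

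The subtracted term is exactly the increase of $\rho^2t/(2(1-\Omega t))$ from $t$ to $t'$. □

PROOF OF THEOREM 7.1. *The algorithm.* Scale so that $\max_\tau z_\tau w_\tau([m])=1\le OPT$. Let $K$ consist of the vectors with entries $\ell_{\tau j}\in[0,1]$ such that $\sum_\tau z_\tau\ell_{\tau j}\le1$ for all $j$. Let $\ell^\circ\in K$ have all entries $1/n$, and put $K_\delta=(1-\delta)K+\delta\ell^\circ$ with $\delta=\epsilon/3$.

Every $\ell\in K_\delta$ defines an online policy. For each item, compute the shares by Lemma 7.2 and lay them out as consecutive intervals of $[0,1]$. Give the item to the player whose interval contains a uniformly random point, drawn in advance and independently for each item.

For each type $\tau$, simulate the earlier players to obtain shares $q_\tau$, and draw a sample for $(w_\tau,\ell_\tau,q_\tau)$. Let $(c_\tau,g_\tau)$ be its overall expectation. Define

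$$\Phi(\lambda)=\sum_\tau z_\tau(c_\tau+g_\tau\cdot\lambda_\tau).$$

By Lemma 3.1, the policy has expected welfare $\Phi(\ell)$. By Lemmas 3.1 and 7.2, we have $c_\tau+g_\tau\cdot\mathbf 1_O\ge\rho\,w_\tau(O)$ for every $O$.

Let $\ell^*_{\tau j}$ be the probability that the offline optimum gives $j$ to the player of type $\tau$, conditioned on that type occurring. Then $\ell^*\in K$, and averaging the last inequality over the optimal bundles gives $\Phi(\ell^*)\ge\rho\,OPT$.

Before any player arrives, run Lemma 2.2 on $K_\delta$ with the vectors $(z_\tau\hat g_{\tau j})$, whose entries lie in $[0,1]$. Polynomially many rounds make the error at most $\delta$. Compare with $(1-\delta)\ell^*+\delta\ell^\circ$. The policy of a uniformly random round has expected welfare at least $(1-\delta)\rho\,OPT-\delta\ge(\rho-\epsilon)OPT$.

*The lower bound.* Take a small $\delta>0$ and an integer $k\ge(3/\delta)\ln(1/\delta)$. Partition the items at random into $k$ equal classes. Let $x_l$ be the fraction of class $l$ contained in $S$, and let $\bar x=|S|/m$. The first $k$ players all have the utility

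$$w(S)=\min\Big\{1-\delta,\ 1-\prod_{l=1}^k\theta(x_l)\Big\},\qquad\theta(x)=e^{-\min\{x,\delta\}}\big(1-(x-\delta)^+\big).$$

The function $\theta$ is nonnegative, decreasing and convex on $[0,1]$, so $w$ is monotone submodular. Each class is worth $1-\delta$.

One more player arrives last. With probability $\delta$, it has a linear utility with value $k\Omega/(\delta m)$ per item. Otherwise its utility is zero. Thus $OPT\ge k((1-\delta)^2+\Omega)$.

For a fixed $S$, all $x_l$ are within $\delta/3$ of $\bar x$, except with probability exponentially small in $m$. In that event,

$$w(S)=\min\{1-\delta,\ 1-e^{-k\bar x}\}.$$

Indeed, if $\bar x\le2\delta/3$ then all $x_l\le\delta$, and otherwise both sides equal $1-\delta$. As in Section 6, an algorithm with subexponentially many queries therefore behaves, with probability $1-o(1)$, as it does on this symmetric function, and obtains the same welfare.

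Suppose that it gives a fraction $x$ of the items to the first $k$ players. This choice precedes the last player's type. By concavity, its expected welfare on the symmetric function is at most

$$k\big(1-e^{-x}+\Omega(1-x)\big)\le k(1-\Omega)(1+\Omega),$$

the maximum being at $x=\Omega$. The ratio of this bound to $k((1-\delta)^2+\Omega)$ tends to $1-\Omega$ as $\delta\to0$. □
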